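# Identification of Random Jump Intensities and Jump Sizes from One Cross-Section of Ergodic Basic Affine Jump-Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a population of ergodic basic affine jump-diffusions (BAJD) whose jump intensities are bounded random effects. Each individual is observed once, in equilibrium. The law of the intensities and the law of the jump sizes are both unknown. We prove that the resulting one-dimensional distribution determines both laws and the diffusion parameters, up to the unit of time, provided that the intensity law has infinite support and the jumps have an exponential moment of order greater than $2b/\sigma^2$. This threshold is sharp. At order exactly $2b/\sigma^2$, a heterogeneous population can have the same stationary law as a homogeneous one, whatever the random-effect density. For known diffusion parameters, we then show that a minimum-distance estimator of an $s$-smooth random-effect density has mean integrated squared error $(\log n)^{-2s+o(1)}$. The exponent is optimal, even if the jump-size law is known and every trajectory is observed continuously over a fixed horizon.

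**Keywords:** Basic affine jump-diffusion process; random effects; stationary distribution; identifiability; Poisson mixtures; analytic continuation; minimax estimation.

**Mathematics Subject Classification 2020:** 60H10; 60E10; 62G07; 62G20.

## 1 Introduction

Stochastic differential equations with random effects describe populations whose members follow one mechanism with individual coefficients. Inference usually starts from trajectories. Each coefficient is estimated from its own path, and the estimates are then combined at the population level.

The BAJD of Duffie and Gârleanu [5] adds positive compound Poisson jumps to the Cox–Ingersoll–Ross diffusion:
$$
dY_t=(a-bY_t)\,dt+\sigma\sqrt{Y_t}\,dW_t+dJ_t. \tag{1.1}
$$
Its invariant law is described in [1, 13]. Fathallah [7] lets the jump intensity be a random effect $C$ with density $f_C$ on $[0,1]$. That paper estimates $f_C$ and the rate of Gamma jump sizes from continuously observed paths, and deduces an estimator of the population stationary mean. Its revised version [8] obtains minimax rates for $f_C$ from the jump counts.

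We ask the converse question. *Does the stationary law of the population determine the distribution of the intensities and that of the jump sizes?* This is the relevant question when each unit can be measured only once, so that no jump is ever seen.

Earlier work suggests a negative answer. Poisson demixing [10, 17] recovers a mixing law from observed counts. Decompounding [2, 3] recovers a jump law when the law of the counts is known. Comte, Duval, Genon-Catalot and Kappus [4] allow an arbitrary mixing law when both the counts and the sums are recorded. In our problem, the data give only the composition of two unknown functions. The same structure occurs in mixed proportional hazard models, where identification comes from covariates [6] or repeated spells [11]. For gene expression models, Ham, Jackson and Stumpf [9] show that snapshot distributions typically cannot separate heterogeneity between cells from randomness within cells.

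For the BAJD, the answer depends on the number $\beta=2b/\sigma^2$.

1. If the jumps have an exponential moment of some order $\gamma>\beta$, one cross-section identifies the whole model up to the unit of time (Theorem 2.1).
2. Under this condition, and with $(a,b,\sigma)$ known, one observation per individual attains the same minimax exponent as continuous observation over a fixed horizon with known jump law (Theorem 2.2). The upper bound differs from Hengartner's rate for observed counts [10] only by a power of $\log\log n$.
3. At $\gamma=\beta$, even the presence of heterogeneity can be undetectable (Theorem 3.1).

To our knowledge, joint recovery of the two laws from a single stationary marginal has not been obtained before.

The identification comes from the square-root diffusion term. It gives the stationary Laplace transform a branch point at $-\beta$. Each turn around this point multiplies the contribution of an individual by a phase that depends on its intensity. The fractional part of a multiple of $C$ thus plays the role of an observed covariate, and a Wronskian identity then separates the two unknown functions.

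Section 2 treats an arbitrary jump-size law and proves the identification and estimation theorems. Section 3 specializes to exponential jumps and proves that the threshold is sharp. Appendix A contains the proofs of three auxiliary lemmas, and Appendix B recalls the classical results that we use.

## 2 General BAJD random-effect model observed in one cross-section

### 2.1 BAJD preliminaries

We denote the Laplace transform of a law, a density or a random variable by $\mathcal L$ with the corresponding subscript. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

Let $a\ge0$ and $b,\sigma>0$, and let $Q$ be a probability law on $(0,\infty)$ with finite mean. Conditionally on $C=c$, the process $J$ in (1.1) is compound Poisson with Lévy measure $cQ$ and is independent of $W$. Set
$$
\alpha:=\frac{2a}{\sigma^2},\qquad \beta:=\frac{2b}{\sigma^2},\qquad 
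\Psi(u):=\frac1b\int_0^u\frac{1-\mathcal L_Q(t)}{t(1+t/\beta)}\,dt . \tag{2.1}
$$
The function $\Psi$ increases to a finite limit $\tau$. By [1, Theorem 2.4(i)] and [13, Theorem 2.6], the conditional invariant law is unique and infinitely divisible, with Laplace transform $(1+u/\beta)^{-\alpha}e^{-c\Psi(u)}$. The stationary law $\Pi$ of the population therefore satisfies
$$
\mathcal L_\Pi(u)=(1+u/\beta)^{-\alpha}\,\mathcal L_C(\Psi(u)),\qquad u\ge0. \tag{2.2}
$$
A cross-section is an i.i.d. sample $Y^{(1)},\dots,Y^{(n)}$ from $\Pi$.

**Assumption 2.1.** The random effect $C$ is nonnegative, bounded, and not almost surely zero.

**Assumption 2.2.** There is $\gamma>\beta$ such that $\int e^{\gamma z}\,Q(dz)<\infty$.

**Remark 2.1.** Multiplying $a$, $b$, $\sigma^2$ and $C$ by one constant changes only the unit of time and leaves $\Pi$ unchanged. Hence $\Pi$ can determine at most $\alpha$, $\beta$, $Q$ and the law of $C/b$.

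### 2.2 Continuation around the branch point

Let Assumptions 2.1 and 2.2 hold, and put
$$
\rho:=\frac{\mathcal L_Q(-\beta)-1}{b}>0,\qquad D:=\rho C,\qquad r_0:=\frac\gamma\beta-1 .
$$
Define $G$ by $G(1)=0$ and
$$
G'(x)=\frac1x\left[\frac{1-\mathcal L_Q(\beta(x-1))}{b\rho\,(x-1)}-1\right]. \tag{2.3}
$$
The singularities at $0$ and $1$ are removable, so $G$ is holomorphic on $\{\operatorname{Re}x>-r_0\}$. It is real on the real axis. With $x=1+u/\beta$, differentiation shows that $\Psi(u)=\rho\,[\log x+G(x)]$. Thus, for $w\ge0$,
$$
\Lambda(w):=e^{\alpha w}\mathcal L_\Pi\big(\beta(e^w-1)\big)=\mathcal L_D\big(w+G(e^w)\big). \tag{2.4}
$$
Since $D$ is bounded, the right-hand side is holomorphic on the connected open set
$$
\Omega:=\{\operatorname{Re}w<\log r_0\}\cup\{|\operatorname{Im}w|<\pi/2\}.
$$

Now take a second model with the same $\alpha$, $\beta$ and $\gamma$, and mark its quantities with a tilde. The map $x\mapsto xe^{\widetilde G(x)-\widetilde G(0)}$ has a local inverse at $0$ of the form $y\mapsto ye^{S(y)}$, with $S(0)=0$. For $\delta>0$, set
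$$
X(y):=\delta y\,e^{S(\delta y)},\qquad A(y):=(G-\widetilde G)(X(y))-(G-\widetilde G)(0).
$$
Choose $\delta<r_0/e$ so small that $S(\delta y)$ and $A(y)$ are holomorphic and bounded by $1$ on the unit disc. Schwarz's lemma gives $|A(y)|\le|y|$.

Put $g:=G(0)+\log\delta$ and $\widetilde g:=\widetilde G(0)+\log\delta$. For $\operatorname{Re}v<0$, let $w=w(v):=v+\log\delta+S(\delta e^v)$, which lies in $\Omega$. Then $e^w=X(e^v)$, and the definitions give
$$
w+\widetilde G(e^w)=v+\widetilde g,\qquad w+G(e^w)=v+A(e^v)+g .
$$
Finally, define $\mu(dt):=e^{-gt}\,\mathbb P(D\in dt)$ and $\widetilde\mu(dt):=e^{-\widetilde gt}\,\mathbb P(\widetilde D\in dt)$.

We call a triple $(\mu,\widetilde\mu,A)$ *admissible* if $\mu$ and $\widetilde\mu$ are finite positive measures on $[0,M]$ for some integer $M$, and $A$ is holomorphic on the unit disc, real on $(-1,1)$, with $|A(y)|\le|y|$. For such a triple, write
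$$
F:=\mathcal L_\mu,\quad \widetilde F:=\mathcal L_{\widetilde\mu},\quad \varphi(v):=v+A(e^v),\quad \mathcal E(v):=\widetilde F(v)-F(\varphi(v)).
$$
The triple constructed from the two models is admissible, and it satisfies
$$
\mathcal E(v)=(\widetilde\Lambda-\Lambda)(w(v)),\qquad\operatorname{Re}v<0. \tag{2.5}
$$

### 2.3 Identification of the random-effect law and the jump-size law

For a smooth real function $\varphi$ and a fixed real point $v$, define the polynomials
$$
B_p(t):=e^{t\varphi(v)}\Big(-\frac{d}{dv}\Big)^pe^{-t\varphi(v)},\qquad p\ge0.
$$
The following lemma is the algebraic ingredient of both theorems of this section. It is proved in Appendix A.

**Lemma 2.1.** *Let $r\ge1$. There are polynomials $\Delta(\xi),c_0(\xi),\dots,c_{2r-1}(\xi)$, given by polynomial expressions in $\xi,\varphi'(v),\dots,\varphi^{(2r-1)}(v)$ that depend only on $r$, such that for all real $\xi$ and $j=0,\dots,r-1$,*
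$$
\sum_{p<2r}c_p(\xi)(\xi+j)^p=0,\qquad \sum_{p<2r}c_p(\xi)B_p(\xi+j)=\Delta(\xi)^2. \tag{2.6}
$$
*Moreover, $\deg\Delta\le r^2$, and the coefficient of $\xi^{r^2}$ in $\Delta$ is*
$$
\Big(\prod_{j<r}j!\Big)^2\,\varphi'(v)^{r(r-1)/2}\,\big(\varphi'(v)-1\big)^{r^2}. \tag{2.7}
$$

For an admissible triple, $\varphi(v+2\pi\mathrm im)=\varphi(v)+2\pi\mathrm im$ for every $m\in\mathbb Z$. Hence, for real $v<0$,
$$
(-1)^p\mathcal E^{(p)}(v+2\pi\mathrm im)=\int e^{-2\pi\mathrm imt}\,\Sigma_p(dt), \tag{2.8}
$$
where $\Sigma_p(dt):=t^pe^{-vt}\widetilde\mu(dt)-B_p(t)e^{-\varphi(v)t}\mu(dt)$. This identity leads to a rigidity property.

**Proposition 2.1.** *Let $(\mu,\widetilde\mu,A)$ be admissible, and let $\mu$ have infinite support. If $\mathcal E\equiv0$, then $A\equiv0$ and $\mu=\widetilde\mu$.*

**Proof of Proposition 2.1.** Fix $v<0$ and take $r=M+1$. By (2.8), the image of $\Sigma_p$ on $\mathbb R/\mathbb Z$ has zero Fourier coefficients, so it is the zero measure. In particular, $\int c_p(\{t\})\,\Sigma_p(dt)=0$, where $\{t\}$ is the fractional part of $t$. Sum over $p$ and apply (2.6) with $\xi=\{t\}$ and $j=\lfloor t\rfloor$. This gives
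$$
\int\Delta(\{t\})^2e^{-\varphi(v)t}\,\mu(dt)=0 .
$$
If $\Delta$ were not the zero polynomial, $\mu$ would be carried by a finite set. Thus $\Delta\equiv0$, and (2.7) gives $\varphi'(v)\in\{0,1\}$. Since $\varphi'$ is continuous and tends to $1$ at $-\infty$, we have $\varphi'\equiv1$. Hence $A\equiv A(0)=0$, and $F=\widetilde F$. ∎

We can now state the first main result.

**Theorem 2.1.** *Consider two models $(a,b,\sigma,Q,C)$ and $(\widetilde a,\widetilde b,\widetilde\sigma,\widetilde Q,\widetilde C)$, each satisfying Assumptions 2.1 and 2.2. Suppose that the law of $C$ has infinite support, which holds in particular if it has a density. If $\Pi=\widetilde\Pi$, then*
$$
\frac ab=\frac{\widetilde a}{\widetilde b},\qquad \frac{\sigma^2}b=\frac{\widetilde\sigma^2}{\widetilde b},\qquad Q=\widetilde Q,\qquad \frac Cb\overset{\mathcal D}{=}\frac{\widetilde C}{\widetilde b}.
$$

**Proof of Theorem 2.1.**

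**Step 1: the diffusion parameters.** Since $\Psi$ is bounded on $[0,\infty)$, (2.2) gives $\alpha=-\lim_{u\to\infty}\log\mathcal L_\Pi(u)/\log u$. By (2.4), $\mathcal L_\Pi$ extends holomorphically to $\{\operatorname{Re}u>-\beta\}$. The extension tends to $+\infty$ as $u\downarrow-\beta$, because $\mathbb P(D>0)>0$. By (B1), the abscissa of convergence of $\mathcal L_\Pi$ is $-\beta$. Thus $\alpha=\widetilde\alpha$ and $\beta=\widetilde\beta$, and we may use a common $\gamma>\beta$.

**Step 2: separation of the two functions.** The functions $\Lambda$ and $\widetilde\Lambda$ agree on $[0,\infty)$, hence on $\Omega$. By (2.5) and Proposition 2.1, $A\equiv0$ and $\mu=\widetilde\mu$. Therefore $G-\widetilde G$ is constant near $0$, hence everywhere. Its value at $1$ is zero, so $G=\widetilde G$. It follows that $g=\widetilde g$ and $D\overset{\mathcal D}{=}\widetilde D$.

**Step 3: the scale.** By (2.3),
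$$
\frac{1-\mathcal L_Q(u)}{b\rho}=\frac{1-\mathcal L_{\widetilde Q}(u)}{\widetilde b\widetilde\rho},\qquad u>0.
$$
Letting $u\to\infty$ gives $b\rho=\widetilde b\widetilde\rho$. Hence $Q=\widetilde Q$, and $C/b=D/(b\rho)$ has the law of $\widetilde C/\widetilde b$. ∎

### 2.4 Minimum-distance estimator of the random-effect density

**Assumption 2.3.** The parameters $(a,b,\sigma)$ are known. The law $Q$ has a density $q$, and $C$ has a density $f_C\in C^s([0,1])$ for some integer $s\ge1$. For given $\gamma>\beta$ and $H>1$,
$$
\|q\|_\infty\le H,\qquad\int_0^\infty e^{\gamma z}q(z)\,dz\le H,\qquad\max_{0\le j\le s}\|f_C^{(j)}\|_\infty\le H .
$$

Let $\Theta$ be the set of such pairs $(q,f_C)$, with $H$ large enough for $\Theta$ to be nonempty. No smoothness of $q$ is required. Put
$$
\mathcal L_n(u):=\frac1n\sum_{i=1}^ne^{-uY^{(i)}}.
$$
Let $(\widehat q_n,\widehat f_n)\in\Theta$ minimize $\sup_{u\ge0}|\mathcal L_\Pi(u)-\mathcal L_n(u)|$ over $\Theta$, up to an error $1/n$. The transforms $\mathcal L_\Pi$ lie in the separable space $C([0,\infty])$, so the choice can be made measurably from a countable subset of $\Theta$.

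The analysis uses two further lemmas, proved in Appendix A. The first describes a standard family of cutoff functions; see [12, Section 1.3].

**Lemma 2.2.** *For every integer $P\ge2$ there is an even function $\chi_P:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac32,\frac32]$, such that $\|\chi_P^{(j)}\|_\infty\le(2P)^j$ for $j<P$ and*
$$
\Big|\int e^{-\mathrm i\zeta t}\chi_P(t)\,dt\Big|\le2e^{3|\operatorname{Im}\zeta|/2}\Big(\frac{2P}{|\zeta|}\Big)^P,\qquad\zeta\in\mathbb C\setminus\{0\}. \tag{2.9}
$$

The second is a quantitative form of Proposition 2.1. Let
$$
\mathcal R:=\{-3\le\operatorname{Re}v\le-\tfrac12,\ |\operatorname{Im}v|\le8\}.
$$

**Lemma 2.3.** *For every integer $M\ge1$ there are $\kappa,N_0>0$ with the following property. Let $(\mu,\widetilde\mu,A)$ be admissible, where both measures are carried by $[0,M]$, have densities at most $M$, and have masses at least $1/M$. If $N\ge N_0$ and $|\mathcal E|\le e^{-N}$ on $\mathcal R$, then*
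$$
\max_{|v|\le1}|\widetilde F(v)-F(v)|+\max_{|y|\le1/2}|A(y)|\le\exp\Big(-\frac{\kappa N}{(\log N)^{16}}\Big).
$$

The second main result gives the accuracy of the estimator and shows that its exponent is optimal.

**Theorem 2.2.** *Under Assumption 2.3, the following statements hold for all large $n$, with constants that do not depend on $n$.*

*(i) The mean integrated squared error satisfies*
$$
\sup_{\Theta}\ \mathbb E\|\widehat f_n-f_C\|_2^2\le K\,\frac{(\log\log n)^{34s}}{(\log n)^{2s}} .
$$

*(ii) Uniformly over $\Theta$, with probability at least $1-2n^{-2}$,*
$$
\max_{|v|\le1}|\mathcal L_{\widehat f_n}(v)-\mathcal L_C(v)|+\max_{|u|\le\beta}|\mathcal L_{\widehat q_n}(u)-\mathcal L_Q(u)|\le\exp\Big(-\frac{\kappa\log n}{(\log\log n)^{16}}\Big).
$$
*In particular, each moment of $C$ and of $Q$ is estimated faster than any power of $1/\log n$.*

*(iii) Fix $T\ge0$ and a density $q$ as in Assumption 2.3. Suppose that $q$ is known and that $n$ independent stationary trajectories are observed on all of $[0,T]$. Then every estimator $f_n^*$ satisfies*
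$$
\sup_{f_C:\,(q,f_C)\in\Theta}\mathbb E\|f_n^*-f_C\|_2^2\ge\kappa(\log n)^{-2s}.
$$

Part (iii) is a Poisson-mixture bound of the type proved in [10]. We include a short proof for completeness.

**Proof of Theorem 2.2.**

**Step 1: reduction to a deterministic estimate.** For $u>0$, we have $\mathcal L_\Pi(u)=\int_0^\infty ue^{-uy}\Pi([0,y])\,dy$. Hence $\sup_{u\ge0}|\mathcal L_n-\mathcal L_\Pi|$ is at most the Kolmogorov distance between the empirical law and $\Pi$. By (B7), this distance exceeds $\sqrt{\log n/n}$ with probability at most $2n^{-2}$.

Mark the fitted model with a tilde and put $N:=\frac13\log n$. Outside the exceptional event, for large $n$,
$$
\sup_{u\ge0}|\mathcal L_\Pi(u)-\mathcal L_{\widetilde\Pi}(u)|\le2\sqrt{\log n/n}+1/n\le e^{-N}. \tag{2.10}
$$
Assume (2.10) in Steps 2–4, and put $\varepsilon:=\exp(-N/(\log N)^{16})$.

**Step 2: recovery of $G$ and of the law of $D$.** The bound $q\le H$ implies $\int zq(z)\,dz\ge1/(2H)$. Thus $\beta/(2bH)\le\rho\le H/b$. By (2.3) and the maximum principle, $G$ is bounded on compact subsets of $\{\operatorname{Re}x>-r_0\}$, uniformly over $\Theta$. Consequently:

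- $\Lambda$ is uniformly bounded on compact subsets of $\Omega$;
- one value of $\delta$ works in Section 2.2 for all pairs of models;
- the measures $\mu,\widetilde\mu$ satisfy the conditions of Lemma 2.3 with a fixed $M$.

By (2.10), $|\Lambda-\widetilde\Lambda|\le Ke^{-N}$ on $[0,1]$. The set $w(\mathcal R)$ lies in a fixed compact subset of $\Omega$. Hence (B2) and (2.5) give $|\mathcal E|\le e^{-\kappa N}$ on $\mathcal R$. By Lemma 2.3, $\widetilde F-F=O(\varepsilon^\kappa)$ on the unit disc and $A=O(\varepsilon^\kappa)$ on $[0,\frac12]$.

Since $X([0,\frac12])$ contains $[0,\delta/(2e)]$, the function $G-\widetilde G-(g-\widetilde g)$ is $O(\varepsilon^\kappa)$ on that interval. By (B2), it is $O(\varepsilon^\kappa)$ on each fixed compact subset of its domain. Evaluating it at $1$, and using $\mathcal L_D(v)=F(v-g)$ and (B2) again, we obtain
$$
g-\widetilde g=O(\varepsilon^\kappa),\qquad G-\widetilde G=O(\varepsilon^\kappa),\qquad\mathcal L_D-\mathcal L_{\widetilde D}=O(\varepsilon^\kappa), \tag{2.11}
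$$
where the last two bounds hold on any fixed compact subset of the respective domains.

**Step 3: recovery of $\rho$.** Let $\Phi:=\Psi/\rho$. On $[0,\infty)$ it takes values in a fixed bounded interval, on which $|\mathcal L_D'|\ge\kappa$. Since $\mathcal L_D(\Phi(u))=(1+u/\beta)^\alpha\mathcal L_\Pi(u)$, (2.10) and (2.11) give
$$
|\Phi(u)-\widetilde\Phi(u)|\le Ku^\alpha\varepsilon^\kappa,\qquad u\ge1 .
$$
On the other hand, $\mathcal L_Q(t)\le H/t$, so
$$
\Phi(2u)-\Phi(u)=\frac{1+O(1/u)}{b\rho}\int_u^{2u}\frac{dt}{t(1+t/\beta)} .
$$
The last integral is at least $\kappa/u$. Comparing the two models yields
$$
|\rho^{-1}-\widetilde\rho^{-1}|\le K\big(u^{-1}+u^{\alpha+1}\varepsilon^\kappa\big).
$$
The choice $u=\varepsilon^{-\kappa/(\alpha+2)}$ gives $\rho-\widetilde\rho=O(\varepsilon^\kappa)$, with a smaller $\kappa$. Part (ii) now follows from (2.11), Cauchy's estimate for $G'-\widetilde G'$, and the identities
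$$
\mathcal L_C(v)=\mathcal L_D(v/\rho),\qquad1-\mathcal L_Q(\beta(x-1))=b\rho\,(x-1)\big(1+xG'(x)\big).
$$

**Step 4: recovery of the density.** By part (ii) and Cauchy's estimate, the $j$th moment of $\widehat f_n-f_C$ is at most $j!\,\varepsilon^\kappa$ in absolute value. The absolute coefficients of the $j$th orthonormal Legendre polynomial on $[0,1]$ sum to
$$
\sqrt{2j+1}\sum_{l\le j}\binom jl\binom{j+l}l\le\sqrt{2j+1}\,8^j .
$$
By Jackson's theorem, $\widehat f_n-f_C$ is uniformly within $Km^{-s}$ of a polynomial of degree at most $m$. Orthogonal projection on these polynomials therefore gives
$$
\|\widehat f_n-f_C\|_2\le Km^{-s}+(m+1)\,8^m\,m!\,\varepsilon^\kappa .
$$
Take $m=\lfloor\kappa'N/(\log N)^{17}\rfloor$ with $\kappa'$ small. The second term is then negligible. The exceptional event contributes at most $2H^2n^{-2}$ to the risk. This proves (i).

**Step 5: the lower bound.** The function $\Psi$ is the Laplace exponent of an infinitely divisible law and has the finite limit $\tau$. That law is therefore compound Poisson with rate $\tau$. Given $C$, the value $Y_0$ is thus a Gamma variable (zero if $a=0$) plus a sum of Poisson$(C\tau)$ many terms whose law does not depend on $C$.

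The subsequent path depends on $C$ only through $Y_0$ and a conditionally independent Poisson$(CT)$ jump count. Given the total of the two counts, their split is binomial and does not depend on $C$. Each trajectory is therefore a randomization of one Poisson$(C(\tau+T))$ count.

Let $P:=\lceil2\log_2n\rceil$ and
$$
\phi(t):=\chi_P(3t-\tfrac32)\sin\big(15P(t-\tfrac12)\big).
$$
This function is supported in $[0,1]$ and has integral zero. It satisfies $\|\phi\|_2\ge\kappa$ and $\|\phi^{(j)}\|_\infty\le KP^j$ for $j\le s$. Hence $f_0:=1$ and $f_1:=1+\kappa P^{-s}\phi$ satisfy Assumption 2.3 for a small fixed $\kappa$.

By (2.9) at the points $\pm5P+\mathrm i\zeta/3$, for large $n$,
$$
\Big|\int\phi(t)e^{\zeta t}\,dt\Big|\le K2^{-P},\qquad|\zeta|\le3(\tau+T).
$$
The generating functions of the two count laws thus differ by at most $K2^{-P}$ on the circle of radius $2$. By Cauchy's estimate, their total variation distance is at most $K2^{-P}$. For $n$ observations it is at most $Kn2^{-P}\to0$. Since $\|f_1-f_0\|_2\ge\kappa P^{-s}$, Le Cam's two-point bound proves (iii). ∎

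## 3 Specialization to exponential jump sizes

The Gamma$(k,\lambda)$ jump sizes of [7] satisfy Assumption 2.2 exactly when $\lambda>\beta$. We use the exponential case to show that the strict inequality $\gamma>\beta$ cannot be relaxed. For exponential jumps of rate $\lambda\ne\beta$, partial fractions in (2.1) give
$$
e^{-c\Psi(u)}=\zeta(u)^{\rho c},\qquad\zeta(u):=\frac{1+u/\lambda}{1+u/\beta},\qquad\rho=\frac{\beta}{b(\lambda-\beta)} . \tag{3.1}
$$

The next theorem constructs a homogeneous population with the same cross-section as a heterogeneous one. It uses the exponential representation (B6), which also underlies the infinite divisibility of mixtures of exponential laws; see [18, Chapters 6 and 9].

**Theorem 3.1.** *Let $Q$ be exponential with rate $\lambda>\beta$. Let $C$ satisfy Assumption 2.1 and take values in an interval of length at most $b(\lambda-\beta)/\beta$. Then $\Pi$ is the invariant law of a BAJD with the same $(a,b,\sigma)$, a deterministic intensity $\widetilde c>0$, and a jump density $\widetilde q$ satisfying*
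$$
\int_0^\infty e^{\beta z}\,\widetilde q(z)\,dz<\infty .
$$
*The density $\widetilde q$ is a mixture of exponential densities, and $\widetilde c$ lies in the convex hull of the support of $C$.*

**Proof of Theorem 3.1.** Let $d$ be the smallest point of the support of $D=\rho C$. Put $U:=D-d\in[0,1]$ and $\mathcal P(\zeta):=\mathbb E\zeta^U$. We first show that there is a finite positive measure $\eta$ on $[0,\infty)$ such that
$$
\log\mathcal P(\zeta)=\int\log\frac{\zeta+t}{1+t}\ \eta(dt),\qquad\zeta>0. \tag{3.2}
$$

If $U\in\{0,1\}$ almost surely, then $\mathcal P$ is affine, and $\eta$ is zero or a unit point mass. Otherwise, $\mathcal P$ has positive imaginary part on the upper half-plane and on the upper side of the negative axis. By (B6),
$$
\log\mathcal P(\zeta)=\int_0^\infty\Big(\frac1{1+t}-\frac1{\zeta+t}\Big)\vartheta(t)\,dt,\qquad\vartheta(t):=\frac1\pi\arg\mathbb E\big[t^Ue^{\mathrm i\pi U}\big]\in(0,1).
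$$
Let $U'$ be an independent copy of $U$. Since $|U-U'|\le1$,
$$
\pi t\,\vartheta'(t)=\frac{\mathbb E\big[t^{U+U'}(U-U')\sin\pi(U-U')\big]}{2\,\big|\mathbb E[t^Ue^{\mathrm i\pi U}]\big|^2}\ge0 .
$$
Thus $\vartheta(t)=\eta([0,t])$ for a finite positive measure $\eta$, and Fubini's theorem gives (3.2).

Now define $\lambda_t\in(\beta,\lambda]$ by $1/\lambda_t=(1/\lambda+t/\beta)/(1+t)$. Then
$$
\frac{\zeta(u)+t}{1+t}=\frac{1+u/\lambda_t}{1+u/\beta}.
$$
By (3.1), this is the factor produced by exponential jumps of rate $\lambda_t$ and intensity $b(\lambda_t-\beta)/\beta$. The exponent $c\Psi$ is linear in the Lévy measure $cQ$. Let $\omega$ be the sum of $\eta$ and a mass $d$ at the origin. It follows that the Lévy density
$$
\Xi(z):=\frac b\beta\int(\lambda_t-\beta)\,\lambda_te^{-\lambda_tz}\,\omega(dt) \tag{3.3}
$$
produces the factor $\zeta(u)^d\,\mathcal P(\zeta(u))=\mathcal L_C(\Psi(u))$, and hence the law $\Pi$. Write $\Xi=\widetilde c\,\widetilde q$. We have
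$$
\int_0^\infty e^{\beta z}\,\Xi(z)\,dz=\frac b\beta\int\lambda_t\,\omega(dt)<\infty .
$$

Finally, put $\bar c(w):=\mathbb E[Ce^{-wC}]/\mathbb E[e^{-wC}]$. Differentiating the two equal Laplace exponents gives
$$
\int_0^\infty(1-e^{-uz})\,\Xi(z)\,dz=\frac u{\lambda+u}\,\bar c(\Psi(u)). \tag{3.4}
$$
Letting $u\to\infty$ yields $\widetilde c=\bar c(\tau)$, which is positive and lies in the convex hull of the support of $C$. ∎

Theorems 2.1 and 3.1 together locate the threshold exactly.

**Corollary 3.1.** *Fix $(a,b,\sigma)$ and $\gamma>0$. Let $\mathcal M_\gamma$ be the class of models in which $C\in[0,1]$ is not almost surely zero and $\int e^{\gamma z}Q(dz)<\infty$. The following are equivalent.*

*(i) Every model of $\mathcal M_\gamma$ in which $C$ has a density is determined within $\mathcal M_\gamma$ by $\Pi$.*

*(ii) $\gamma>2b/\sigma^2$.*

*If $\gamma\le2b/\sigma^2$, then for every density $f_C$ on $[0,1]$, some model of $\mathcal M_\gamma$ with this density has the same law $\Pi$ as a homogeneous model of $\mathcal M_\gamma$.*

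**Proof of Corollary 3.1.** For $\gamma>\beta$, apply Theorem 2.1. For $\gamma\le\beta$, apply Theorem 3.1 with $\lambda\ge\beta(1+1/b)$. ∎

**Remark 3.1.**

1. The infinite-support condition cannot be dropped from Theorem 2.1. If $\rho C$ takes two values at distance $1$, then $\omega$ has at most two atoms. The homogeneous model in Theorem 3.1 then satisfies Assumption 2.2.

2. The construction also covers the exponential simulation design of [7], where $b=1.2$, $\sigma=0.35$, $\lambda=4$ and $C\in[0.1,0.5]$. Here $\lambda<\beta$ and $\rho<0$, and the range of $\rho C$ has length less than $0.42$. Formulas (3.2)–(3.4) remain valid with a signed atom of $\omega$ at the origin, so only the positivity of $\Xi$ needs to be checked.

   Since $\lambda<\lambda_t<\beta$ for $t>0$, the function $e^{\lambda z}\Xi(z)$ is nondecreasing. The terms of order $1/u$ in (3.4) give $\Xi(0)=\lambda\widetilde c-2V/\sigma^2$, where $V:=-\bar c\,'(\tau)$. This $V$ is the variance of a law on $[0.1,0.5]$ with mean $\widetilde c$. Therefore
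$$
\frac V{\widetilde c}\le\frac{(0.5-\widetilde c)(\widetilde c-0.1)}{\widetilde c}\le(\sqrt{0.5}-\sqrt{0.1})^2<0.16<0.245=\frac{\lambda\sigma^2}2 .
$$
   Hence $\Xi>0$, and the stationary law of that population is exactly the invariant law of a homogeneous BAJD.

## General conclusion

One stationary observation per individual determines both the random-effect density and the jump-size law when the jumps have an exponential moment of order greater than $2b/\sigma^2$. At the critical order this fails, and a cross-section need not reveal any heterogeneity. Above the threshold, the minimax risk for an $s$-smooth density is $(\log n)^{-2s+o(1)}$, as it is when all jumps on a fixed horizon are observed.

The rate theorem assumes that $(a,b,\sigma)$ are known, whereas the identification theorem does not. Rates with unknown diffusion parameters, the exact power of $\log\log n$, and the numerical implementation of the estimator are left open.

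## Appendix A. Proofs of the auxiliary lemmas

**Proof of Lemma 2.1.** Let $\mathsf M(\xi)$ be the square matrix with rows indexed by $p=0,\dots,2r-1$, whose first $r$ columns are $((\xi+j)^p)_p$ and whose last $r$ columns are $(B_p(\xi+j))_p$, for $j=0,\dots,r-1$. Set
$$
\Delta:=\det\mathsf M,\qquad(c_0,\dots,c_{2r-1}):=\Delta\cdot(0,\dots,0,1,\dots,1)\operatorname{adj}\mathsf M,
$$
with $r$ zeros and $r$ ones. The identity $(\operatorname{adj}\mathsf M)\mathsf M=\Delta I$ gives (2.6).

Put $\partial:=-d/dv$ and $\psi(v):=\varphi(v)-v$. Let $\operatorname{Wr}$ be the Wronskian with respect to $\partial$. Multiplying each of $l$ functions by the same function multiplies their Wronskian by its $l$th power. Apply this with the factor $e^{\xi v}$ to the $2r$ functions $e^{-(\xi+j)v}$ and $e^{-(\xi+j)\varphi}$. We obtain
$$
\operatorname{Wr}\big((e^{-jv})_j,(e^{-\xi\psi-j\varphi})_j\big)=\Delta(\xi)\,e^{-r\xi\psi}\prod_{j<r}e^{-j(v+\varphi)} .
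$$

The monic operator $\mathcal D:=\prod_{j<r}(\partial-j)$ annihilates each $e^{-jv}$. Also, $\mathcal De^{-\xi\psi-j\varphi}=e^{-\xi\psi}g_j$, where $g_j$ is a polynomial in $\xi$ of degree at most $r$ whose coefficient of $\xi^r$ is $(\psi')^re^{-j\varphi}$. Row operations replace $\partial^{r+p}$ by $\partial^p\mathcal D$ for $0\le p<r$, and make the Wronskian matrix block triangular. Hence
$$
\Delta(\xi)\prod_{j<r}e^{-j(v+\varphi)}=\operatorname{Wr}\big((e^{-jv})_j\big)\operatorname{Wr}\big((g_j)_j\big).
$$
The last factor has degree at most $r^2$ in $\xi$. Its coefficient of $\xi^{r^2}$ is $(\psi')^{r^2}\operatorname{Wr}((e^{-j\varphi})_j)$. The chain rule and Vandermonde's formula give
$$
\operatorname{Wr}\big((e^{-j\varphi})_j\big)=(\varphi')^{r(r-1)/2}\prod_{j<r}j!\,e^{-j\varphi}.
$$
The same formula with $\varphi(v)=v$ evaluates the first factor. This proves (2.7). ∎

**Proof of Lemma 2.2.** Convolve the indicator of $[-1,1]$ with $P$ copies of the uniform density on $[-\frac1{2P},\frac1{2P}]$. The claims on the values and the support follow. The derivative of each uniform density is a measure of total variation $2P$, which gives the derivative bounds. The Fourier transform is
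$$
\frac{2\sin\zeta}\zeta\left(\frac{\sin(\zeta/2P)}{\zeta/2P}\right)^P .
$$
Both $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$, which gives (2.9). ∎

**Proof of Lemma 2.3.** All constants depend only on $M$. Put $h:=\widetilde F-F$, and define $k$ by $\max_{|v|\le1}|h(v)|=e^{-k}$, with $k=\infty$ if $h\equiv0$. We show that a value of $k$ much smaller than $N$ would force $\mathcal E$ to be small on many periods, and that this would force a larger value of $k$.

**Step 1: preliminary bounds.** The number $k$ tends to infinity with $N$, uniformly over the triples considered. Otherwise, weak compactness and Montel's theorem would give a limiting admissible triple with $\mathcal E\equiv0$ and $h\not\equiv0$. Its measure $\mu$ would be nonzero with a bounded density, contrary to Proposition 2.1. We may therefore take $k$ as large as needed.

The assumptions on $\mu$ give $|F'|\ge\kappa$ on $[-2,1]$. Since $F(\varphi(v))-F(v)=h(v)-\mathcal E(v)$, we have $|A(e^v)|\le K(e^{-k}+e^{-N})$ for $v\in[-1,-\frac12]$. By (B2),
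$$
|A(y)|\le K(e^{-k}+e^{-N})^\kappa,\qquad|y|\le e^{-1/2}. \tag{A.1}
$$
It thus suffices to prove that $k>N/(\log N)^{16}$. Suppose the contrary, and set
$$
\ell:=\log k,\qquad R:=k/\ell^4,\qquad k_1:=k/(2\ell),\qquad P:=\lceil k\ell^2\rceil .
$$
Then $N\ge k\ell^{16}$.

The functions $h$, $F'$ and $F''$ are bounded by $Ke^{M|v|}$. Applying (B3) to $\log|h|$ with radii $8R$ and $16R$, we obtain
$$
|h|\le e^{-k_1}\ \text{ on }|v|\le8R,\qquad|F'|,|F''|\le e^{KR}\le e^{k_1/100}\ \text{ on }|v|\le9R. \tag{A.2}
$$

**Step 2: local inversion.** Let $\mathcal U:=\{|v|<8R:\ |F'(v)|>e^{-k_1/8}\}$. For $v\in\mathcal U$ and $|z|,|z'|\le e^{-k_1/4}$, the bound on $F''$ gives
$$
|F(v+z)-F(v+z')|\ge\tfrac12|F'(v)|\,|z-z'| .
$$
By Rouché's theorem and (A.2), the equation $F(v+z)=\widetilde F(v)$ has exactly one solution $z=Z(v)$ with $|z|<e^{-k_1/4}$. By the implicit function theorem, $Z$ is holomorphic on $\mathcal U$.

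When $\operatorname{Re}v\le-\frac12$, (A.1) shows that $A(e^v)$ lies in the same disc. Since $\mathcal E(v)=F(v+Z(v))-F(v+A(e^v))$, we have, for such $v\in\mathcal U$,
$$
e^{-k}\,|Z(v)-A(e^v)|\le|\mathcal E(v)|\le e^k\,|Z(v)-A(e^v)| . \tag{A.3}
$$

**Step 3: approximate periodicity of $Z$.** Put $\Gamma(v):=F'(v)F'(v+2\pi\mathrm i)$. If $|v|<4R$ and $|\Gamma(v)|>e^{-k_1/10}$, then $v$ and $v+2\pi\mathrm i$ belong to $\mathcal U$, by (A.2). At these points define
$$
\Upsilon(v):=\max\Big\{\log|Z(v+2\pi\mathrm i)-Z(v)|+\frac N{k_1}\log|\Gamma(v)|,\ -\frac N{10}\Big\},
$$
and put $\Upsilon:=-N/10$ elsewhere in the disc $|v|<4R$. Because $|Z|\le\frac14$, the function $\Upsilon$ is constant near each point where $|\Gamma|\le e^{-k_1/10}$. It is therefore subharmonic on the whole disc.

By (A.2), $\Upsilon\le KNR/k_1\le KN/\ell^3$. On the disc $|v+2|\le1$, both $v$ and $v+2\pi\mathrm i$ lie in $\mathcal R$, and $|\Gamma|\le K$. There, (A.3) and the periodicity of $A(e^v)$ bound the first entry of the maximum, wherever it is defined, by $k-N+\log2+KN/k_1$. So $\Upsilon=-N/10$ on that disc. By (B3), with centre $-2$ and radii $2R$ and $3R$,
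$$
\Upsilon(v)\le-\kappa N/\ell,\qquad|v+2|\le2R. \tag{A.4}
$$

**Step 4: smallness of $\mathcal E$ on many periods.** Apply (B4) to $F'/F'(0)$ with radius $2R$ and $\eta=1/(32R)$. Outside discs whose radii sum to at most $\frac14$, we have $\log|F'|\ge-KR\ell$ on $|v|\le2R$. Some line $\operatorname{Re}v=v_0$ with $v_0\in[-3,-2]$ avoids these discs.

Let $\mathcal S:=\{v_0+\mathrm it:\ |t|\le R\}$. On $\mathcal S$ we have $\log|\Gamma|\ge-KR\ell>-k_1/10$. Hence (A.4) gives
$$
\log|Z(v+2\pi\mathrm i)-Z(v)|\le-\kappa N/\ell+KN/\ell^2,\qquad v\in\mathcal S .
$$
Every point of $\mathcal S$ is joined to a point of $\mathcal S\cap\mathcal R$ by at most $R$ steps of $\pm2\pi\mathrm i$. Sum the increments, and use (A.3) at both ends together with $N\ge k\ell^{16}$. This gives $|\mathcal E|\le e^{-\kappa N/\ell}$ on $\mathcal S$.

The function $e^{Mv}\mathcal E(v)$ is bounded by $K$ on $\{\operatorname{Re}v\le v_0\}$. From any point with $|\operatorname{Re}v+R|\le2$ and $|\operatorname{Im}v|\le7P$, the segment $\mathcal S$ subtends an angle of at least $\kappa R^2/P^2\ge\kappa\ell^{-12}$. At these points, (B5) yields
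$$
\log|\mathcal E(v)|\le-\kappa N/\ell^{13}+KR\le-P. \tag{A.5}
$$

**Step 5: smallness of $\varphi'-1$.** Fix $v\in I:=[-R-1,-R]$, and use Lemma 2.1 with $r=M+4$. On $I$, the derivatives of $\varphi$ of orders $1$ to $2r-1$ are bounded, and $\varphi'\ge\frac12$. In particular, the coefficients of the $c_p$ are bounded. By (2.8), (A.5) and Cauchy's estimates, for $p<2r$,
$$
\Big|\int e^{-2\pi\mathrm imt}\,\Sigma_p(dt)\Big|\le
\begin{cases}Ke^{-P},&|m|\le P,\\ e^{KR},&m\in\mathbb Z.\end{cases}
$$

Consider the $1$-periodic functions
$$
T_p(t):=\sum_{j\in\mathbb Z}\chi_P(t-j+2)\,c_p(t-j).
$$
Their Fourier coefficients are bounded combinations of finitely many derivatives of the Fourier transform of $\chi_P$ at $2\pi m$. They are at most $K$ for all $m$. By (2.9) and Cauchy's estimates, they are at most $K(P/(2|m|))^P$ for $|m|>P$. Expanding $T_p$ in its Fourier series, we get
$$
\Big|\sum_{p<2r}\int T_p\,d\Sigma_p\Big|\le KPe^{-P}+e^{KR}2^{-P}\le e^{-\kappa P}.
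$$

For $t\in[0,M]$, only indices $0\le j<r$ contribute to $T_p(t)$. By (2.6) with $\xi=t-j$, the left-hand side equals
$$
\int\sum_j\chi_P(t-j+2)\,\Delta(t-j)^2e^{-\varphi(v)t}\,\mu(dt).
$$
Let $\xi(t)\in[-\frac52,-\frac32)$ be congruent to $t$ modulo $1$. Since $\varphi(v)<0$ and $\chi_P(\xi(t)+2)=1$,
$$
\int\Delta(\xi(t))^2\,\mu(dt)\le e^{-\kappa P}.
$$

If $\varphi'(v)\ne1$, then $\Delta$ has $r^2$ roots. The set of $t$ for which $\xi(t)$ is within $\epsilon_0$ of a root has $\mu$-measure at most $K\epsilon_0$. This is at most half of the mass of $\mu$ for a small fixed $\epsilon_0$. Off this set, $|\Delta(\xi(t))|$ is at least $\epsilon_0^{r^2}$ times the absolute value of (2.7). Consequently,
$$
|\varphi'(v)-1|\le e^{-\kappa P},\qquad v\in I. \tag{A.6}
$$

**Step 6: contradiction.** The function $y\mapsto e^{-R}yA'(e^{-R}y)$ vanishes at $0$ and is bounded by $K$ on $|y|<2$. By (A.6), it is at most $e^{-\kappa P}$ in absolute value on $[1/e,1]$. By (B2) and Schwarz's lemma,
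$$
|\varphi'(v)-1|\le e^{-\kappa P}e^{v+R},\qquad v\le-R.
$$
Integrating from $-\infty$ gives $|A(e^v)|\le e^{-\kappa P}$ on $I$. Together with (A.2) and (A.5), this gives $|h|\le e^{-\kappa P}$ on $I$.

Since $|h|\le e^{KR}$ on $|v+R|\le4R$ and $R=o(P)$, (B2) gives $|h|\le e^{-\kappa P}$ on $|v+R|\le1$. Finally, apply (B3) with centre $-R$ and radii $2R$ and $4R$:
$$
-k=\max_{|v|\le1}\log|h(v)|\le-\kappa P/\ell+KR\le-\kappa k\log k .
$$
This is impossible for large $k$. ∎

## Appendix B. Classical results used in the proofs

Statements (B2), (B3) and (B5) are forms of the two-constants theorem; see [16, Chapter 4].

**(B1) Landau's theorem** [19, Chapter II]. If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then that real point is a singularity of the transform.

**(B2) Propagation of smallness.** Let $\mathcal O\subset\mathbb C$ be bounded, open and connected. Let $I\subset\mathcal O$ be a nondegenerate closed segment, and let $\mathcal K\subset\mathcal O$ be compact. There is $\kappa\in(0,1)$, depending only on these sets, such that every bounded holomorphic $h$ on $\mathcal O$ satisfies
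$$
\sup_{\mathcal K}|h|\le\big(\sup_I|h|\big)^\kappa\big(\sup_{\mathcal O}|h|\big)^{1-\kappa}.
$$

**(B3) Three circles.** Let $1<R_1<R_2$ and $x_1,x_2\ge0$. Suppose that a subharmonic function is at most $x_2$ on a disc of radius $R_2$ and at most $-x_1$ on the concentric unit disc. Then it is at most $x_2-x_1\log(R_2/R_1)/\log R_2$ on the concentric disc of radius $R_1$.

**(B4) Minimum modulus** [14, Chapter I, Theorem 11]. Let $h$ be holomorphic on $|z|\le2eR$, with $h(0)=1$, and let $0<\eta<3e/2$. In $|z|\le R$, outside discs whose radii sum to at most $4\eta R$,
$$
\log|h(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2eR}|h(\zeta)| .
$$

**(B5) Half-plane estimate.** Let $h$ be holomorphic with $|h|\le1$ on a closed half-plane, and let $|h|\le\varepsilon$ on a segment of the boundary. Then $|h(v)|\le\varepsilon^{\theta/\pi}$ at each interior point $v$, where $\theta$ is the angle that the segment subtends at $v$.

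**(B6) Exponential representation** [18, Chapter 6]. Let $\mathcal P$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$, with $\mathcal P(1)=1$. If $\mathcal P$ maps the upper half-plane into itself, then
$$
\log\mathcal P(\zeta)=\frac1\pi\int_0^\infty\Big(\frac1{1+t}-\frac1{\zeta+t}\Big)\arg\mathcal P(-t+\mathrm i0)\,dt .
$$

**(B7) Dvoretzky–Kiefer–Wolfowitz inequality** [15]. The Kolmogorov distance between a law on $\mathbb R$ and the empirical law of $n$ independent draws from it exceeds $x>0$ with probability at most $2e^{-2nx^2}$.

## References

[1] M. Barczy, M. Ben Alaya, A. Kebaier and G. Pap. Asymptotic properties of maximum likelihood estimator for the growth rate for a jump-type CIR process based on continuous time observations. *Stochastic Process. Appl.* 128 (2018), 1135–1164.

[2] D. Belomestny, E. Morozova and V. Panov. Decompounding under general mixing distributions. arXiv:2405.05419, 2024.

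[3] M. Bøgsted and S. M. Pitts. Decompounding random sums: a nonparametric approach. *Ann. Inst. Statist. Math.* 62 (2010), 855–872.

[4] F. Comte, C. Duval, V. Genon-Catalot and J. Kappus. Estimation of the jump size density in a mixed compound Poisson process. *Scand. J. Statist.* 42 (2015), 1023–1044.

[5] D. Duffie and N. Gârleanu. Risk and valuation of collateralized debt obligations. *Financial Analysts Journal* 57 (2001), 41–59.

[6] C. Elbers and G. Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.* 49 (1982), 403–409.

[7] H. Fathallah. Random jump intensities and Bernstein density estimation in ergodic basic affine jump-diffusion processes. arXiv:2609.05567, September 2026.

[8] H. Fathallah. Minimax rates for Poisson mixing density estimation under polynomial exposures. Revised version of arXiv:2609.05567.

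[9] L. Ham, M. Jackson and M. P. H. Stumpf. Pathway dynamics can delineate the sources of transcriptional noise in gene expression. *eLife* 10 (2021), e69324.

[10] N. W. Hengartner. Adaptive demixing in Poisson mixture models. *Ann. Statist.* 25 (1997), 917–928.

[11] B. E. Honoré. Identification results for duration models with multiple spells. *Rev. Econom. Stud.* 60 (1993), 241–246.

[12] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[13] M. Keller-Ressel and A. Mijatović. On the limit distributions of continuous-state branching processes with immigration. *Stochastic Process. Appl.* 122 (2012), 2329–2345.

[14] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition, 1980.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990), 1269–1283.

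[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[17] F. Roueff and T. Rydén. Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33 (2005), 2066–2108.

[18] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, second edition, 2012.

[19] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
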